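# An elementary proof of an oracle inequality for a fractional derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Enikeeva's oracle inequality for estimating the fractional derivative of order $-1/2$ in Gaussian white noise of known level $\varepsilon$. The estimator is a projection whose bandwidth minimizes the unbiased risk estimate. One summation by parts and one Gaussian integral replace the maximal inequalities for a martingale and for the Wiener process used in the original proof. The conclusion is also stronger: for every square summable target, the risk exceeds the oracle risk by at most $(3+\sqrt{2/3}\,\pi)\varepsilon^2$.

## 1 Introduction

Consider the sequence model

$$X_k=\theta_k+\varepsilon\xi_k,\qquad k\in\mathbb N=\{1,2,\dots\}, \tag{1}$$

with independent standard Gaussian errors $\xi_k$ and a known noise level $\varepsilon>0$. The object to be estimated is $v(\theta)=(\theta_k/\sqrt k)_{k\ge1}$, which is assumed to lie in $\ell_2$. If the $\theta_k$ are the Fourier coefficients of a signal, then $v(\theta)$ corresponds to its derivative of order $-1/2$. This derivative appears in the Wicksell problem, and its minimax estimation was studied by Golubev and Enikeeva (2001).

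Enikeeva (2004) treated the case of unknown smoothness. Let $R_\varepsilon(W,\theta)$ be the risk of the projection estimator with bandwidth $W$, and let $\widehat W$ minimize the unbiased estimate of this risk. Her main theorem states that for all $v(\theta)\in\ell_2$ and all $\alpha\in(0,1)$

$$R_\varepsilon(\widehat W,\theta)\le\frac1{1-\alpha}\min_{W\in\mathbb N}R_\varepsilon(W,\theta)+\varepsilon^2C(\alpha),\qquad C(\alpha)=\frac1{1-\alpha}\Big(\sqrt{\tfrac23}\,\pi+\frac2\alpha\Big). \tag{2}$$

Her proof splits the error of the risk estimate into a quadratic and a linear part. The quadratic part is handled by Doob's $L_2$ inequality. The linear part is written as a time-changed Wiener process and bounded through the minimum of a Wiener process with drift. The drift is paid for with a fraction $\alpha$ of the risk, which produces the factor $1/(1-\alpha)$.

We keep the error in one piece and normalize it by the observations that the estimator discards. These observations are small by the definition of $\widehat W$. It is therefore enough to work with one fixed bandwidth at a time. No supremum of a random process has to be estimated, and the parameter $\alpha$ never enters.

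Section 2 defines the estimator and states the result. Section 3 proves two short lemmas, and Section 4 deduces the theorem from them.

## 2 Adaptive estimation

For $W\in\mathbb N$, the projection estimator $\widehat v(W)$ has coordinates $X_k/\sqrt k$ for $k\le W$ and $0$ for $k>W$. For a fixed or data-driven bandwidth we write

$$R_\varepsilon(W,\theta)=\mathbf E_\theta\|\widehat v(W)-v(\theta)\|^2 .$$

When $W$ is fixed, this risk equals

$$\rho(W)=\varepsilon^2\sum_{k\le W}\frac1k+\sum_{k>W}\frac{\theta_k^2}{k}. \tag{3}$$

The statistic

$$U(W,X)=\sum_{k\le W}\frac{2\varepsilon^2-X_k^2}{k}$$

has mean $\rho(W)-\|v(\theta)\|^2$. Following Mallows (1973) and Akaike (1973), one selects

$$\widehat W=\arg\min_{W\in\mathbb N}U(W,X), \tag{4}$$

with ties broken by any measurable rule.

Recall that a series of independent centered variables with summable variances converges almost surely and in $L_2$. We need this fact only to know that our objects are well defined. For instance, the terms of $U$ have variances $(2\varepsilon^4+4\varepsilon^2\theta_k^2)/k^2$, so $U(W,X)-\rho(W)$ converges almost surely. Since $\rho(W)\to\infty$, the minimum in (4) is almost surely attained.

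**Theorem 1.** *In the model (1), for every $\varepsilon>0$ and every $\theta$ with $v(\theta)\in\ell_2$, the bandwidth (4) satisfies*

$$R_\varepsilon(\widehat W,\theta)\le\min_{W\in\mathbb N}R_\varepsilon(W,\theta)+\Big(3+\sqrt{\tfrac23}\,\pi\Big)\varepsilon^2. \tag{5}$$

*In particular, (2) holds for every $\alpha\in(0,1)$.*

The last assertion follows from (5), because

$$3+\sqrt{\tfrac23}\,\pi<8\le\frac{2}{\alpha(1-\alpha)}<C(\alpha).$$

Inequality (5) is proved in Section 4.

**Remark 1.** In Enikeeva (2004) the symbol $R_\varepsilon(\widehat W,\theta)$ has two meanings. In the application to minimax adaptation it is the mean square risk, as above. In the proof of (2) it is $\mathbf E_\theta\,\rho(\widehat W)$, which in general is a different number. Our argument covers this meaning too: under the assumptions of Theorem 1,

$$\mathbf E_\theta\,\rho(\widehat W)\le\min_{W\in\mathbb N}R_\varepsilon(W,\theta)+\Big(2+2\sqrt{\tfrac23}\,\pi\Big)\varepsilon^2. \tag{6}$$

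The constant is again less than $8$, so (2) holds with either meaning. We verify (6) after the proof of the theorem.

**Remark 2.** The order $\varepsilon^2$ of the remainder in (5) cannot be reduced uniformly in $\theta$.

*Proof.* At $\theta=0$ the oracle risk is $\varepsilon^2$, and the loss of $\widehat v(\widehat W)$ is $\varepsilon^2\sum_{k\le\widehat W}\xi_k^2/k$. If $\xi_2^2>2$, then $U(2,X)<U(1,X)$, so $\widehat W\ge2$. Hence $R_\varepsilon(\widehat W,0)\ge\varepsilon^2+\varepsilon^2\,\mathbf P(\xi_2^2>2)$. $\square$

**Remark 3.** Fix $\beta>0$ and $P>0$, and let $\Theta_\beta=\{\theta:\sum_k(\pi k)^{2\beta}\theta_k^2\le P\}$. On this ellipsoid, (3) gives $\rho(W)\le\varepsilon^2(1+\log W)+PW^{-2\beta-1}$. Taking $W=\lceil\varepsilon^{-2/(2\beta+1)}\rceil$ in (5), we obtain

$$\sup_{\theta\in\Theta_\beta}R_\varepsilon(\widehat W,\theta)\le\frac{\varepsilon^2}{2\beta+1}\log\varepsilon^{-2}+O(\varepsilon^2),\qquad\varepsilon\to0 .$$

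For $\beta>1/2$, the first term is asymptotically equivalent to the minimax risk (Golubev and Enikeeva 2001). Thus the exact minimax adaptivity established by Enikeeva (2004, Remark 2) follows as well.

Oracle inequalities for unbiased risk minimization are known for much wider families of linear estimators; see Kneip (1994) and Cavalier, Golubev, Picard, and Tsybakov (2002). Their remainders grow with the oracle risk, as does the remainder obtained by optimizing (2) in $\alpha$.

The separate ingredients of our proof are familiar. Its first step bounds the excess risk by what Tibshirani and Rosset (2019) call the excess optimism. Cauchois, Ali, and Duchi (2021) estimate that quantity for finite families by treating its quadratic and linear parts separately. The integral in Lemma 2 is the simplest case of the Gaussian change of variables formula (Ramer 1974), and the resulting inequality has the form used for self-normalized sums by de la Peña, Klass, and Lai (2004). Summing exponential bounds over models is standard (Birgé and Massart 2001), as is bounding moments of a positive part by an exponential moment (Golubev 2010, formula (1.12)). The behavior of the risk estimate beyond its minimizer is also used by Chernousova, Golubev, and Krymova (2012), for exponential weighting. We have not found the combination of Lemmas 1 and 2, or the bound (5), in earlier work.

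## 3 Auxiliary tools

Dividing $X$ and $\theta$ by $\varepsilon$ leaves $\widehat W$ unchanged and divides all risks by $\varepsilon^2$. From now on we take $\varepsilon=1$ and write $\mathbf E$ for $\mathbf E_\theta$.

The first lemma is deterministic. It says that the discarded observations are small.

**Lemma 1.** *If $\widehat W=m$, then*

$$\sum_{k>m}\frac{X_k^2}{k^2}\le2\sum_{k>m}\frac1{k^2}\le\frac2m .$$

*Proof.* Since $m$ minimizes $U$, for every $j\ge m$ we have

$$S_j:=\sum_{k=m+1}^{j}\frac{X_k^2-2}{k}=U(m,X)-U(j,X)\le0 .$$

Summation by parts gives, for $N>m$,

$$\sum_{k=m+1}^{N}\frac{X_k^2-2}{k^2}=\frac{S_N}{N}+\sum_{j=m+1}^{N-1}\frac{S_j}{j(j+1)}\le0 .$$

Let $N\to\infty$ and use $\sum_{k>m}k^{-2}\le1/m$. $\square$

The second lemma concerns a single observation.

**Lemma 2.** *For every $k$ and every $t\ge0$,*

$$\mathbf E\exp\Big\{t(1-\xi_kX_k)-\frac{t^2}2(1+X_k^2)\Big\}\le1 .$$

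*Proof.* Together with the density of $\xi_k$, the random terms in the exponent form a complete square:

$$\mathbf E\exp\Big\{-t\xi_kX_k-\frac{t^2}2X_k^2\Big\}=\frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty}e^{-[z+t(\theta_k+z)]^2/2}\,dz=\frac1{1+t}.$$

It remains to note that $t-t^2/2\le\log(1+t)$ for $t\ge0$. $\square$

## 4 Proof of the main result

*Proof of Theorem 1.* Let $L(m)=\|\widehat v(m)-v(\theta)\|^2$ be the loss, and put

$$G_m=\sum_{k>m}\frac{1-\xi_kX_k}{k},\qquad m\ge0 .$$

The terms are independent and centered, with summable variances $(2+\theta_k^2)/k^2$. Thus the series converges almost surely and $\mathbf EG_m=0$.

Since $\xi_k^2-\theta_k^2=(2-X_k^2)-2(1-\xi_kX_k)$, we have

$$L(m)-\|v(\theta)\|^2=\sum_{k\le m}\frac{\xi_k^2-\theta_k^2}{k}=U(m,X)+2G_m-2G_0 .$$

As $\widehat W$ minimizes $U$, it follows that for every fixed $W$

$$L(\widehat W)\le L(W)-2G_W+2G_{\widehat W}. \tag{7}$$

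To bound the last term, fix $N>m\ge1$. Apply Lemma 2 with $t=m/k$ for $k=m+1,\dots,N$. By independence,

$$\mathbf E\exp\Big\{m\sum_{k=m+1}^{N}\frac{1-\xi_kX_k}{k}-\frac{m^2}2\sum_{k=m+1}^{N}\frac{1+X_k^2}{k^2}\Big\}\le1 .$$

On the event $\{\widehat W=m\}$ the second sum is at most $3/m$, by Lemma 1. Restrict the expectation to this event and let $N\to\infty$. Fatou's lemma gives

$$\mathbf E\Big[e^{m(G_m-3/2)}\,\mathbf 1\{\widehat W=m\}\Big]\le1. \tag{8}$$

Write $x_+=\max(x,0)$. Using $x_+^2\le e^x$ with $x=m(G_m-3/2)$ and summing over $m$, we get

$$\mathbf E\big(G_{\widehat W}-\tfrac32\big)_+^2=\sum_{m\ge1}\mathbf E\Big[\big(G_m-\tfrac32\big)_+^2\,\mathbf 1\{\widehat W=m\}\Big]\le\sum_{m\ge1}\frac1{m^2}=\frac{\pi^2}6. \tag{9}$$

By the Cauchy–Schwarz inequality, $\mathbf E(G_{\widehat W})_+\le3/2+\pi/\sqrt6$. Taking expectations in (7) now yields

$$\mathbf EL(\widehat W)\le\mathbf EL(W)+3+\sqrt{\tfrac23}\,\pi$$

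for every $W$, which is (5). $\square$

*Proof of Remark 1.* We repeat the argument with the centered series $H_m=\sum_{k>m}(1+\theta_k^2-X_k^2)/k$, whose terms have summable variances $(2+4\theta_k^2)/k^2$. We have $\rho(m)-\|v(\theta)\|^2=U(m,X)+H_m-H_0$, so (7) becomes

$$\rho(\widehat W)\le\rho(W)-H_W+H_{\widehat W}.$$

For $0\le t\le1/4$, put $s=t/(1-2t)$, so that $s\le t+4t^2$. Then

$$\mathbf Ee^{-sX_k^2}=\frac{e^{-s\theta_k^2/(1+2s)}}{\sqrt{1+2s}}=\sqrt{1-2t}\;e^{-t\theta_k^2}\le e^{-t(1+\theta_k^2)} .$$

In place of Lemma 2 we therefore have

$$\mathbf E\exp\big\{t(1+\theta_k^2-X_k^2)-4t^2X_k^2\big\}\le1 .$$

Take $t=m/(4k)$ for $k>m$. As in (8), independence, Lemma 1 and Fatou's lemma give

$$\mathbf E\Big[e^{m(H_m-2)/4}\,\mathbf 1\{\widehat W=m\}\Big]\le1 .$$

As in (9), it follows that $\mathbf E(H_{\widehat W}-2)_+^2\le16\pi^2/6$. Hence $\mathbf E(H_{\widehat W})_+\le2+2\sqrt{2/3}\,\pi$, which proves (6). $\square$

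**Concluding Remarks.** The variance of $G_m$ depends on the unknown signal and can be arbitrarily large. Lemma 2 replaces it by the observable sum $\sum_{k>m}(1+X_k^2)/k^2$, and Lemma 1 bounds this sum by $3/m$ whenever $m$ is selected. This is why the remainder in (5) does not depend on $\theta$. The argument relies on the decay of the weights $1/k$, and we make no such claim for the unweighted loss. The numerical constants in (5) and (6) have not been optimized.
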